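\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title{On the Randomness Required by Stochastic Gradient Descent\\ for Nonlinear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with independent uniform indices regularizes a system of $n$ nonlinear ill-posed equations when the system as a whole satisfies the tangential cone condition, even if the single equations do not. We ask which other index sequences have this property. For every finite-state sampling rule we give an explicit critical cone constant. Below it, the method with small step sizes is regularizing. Above it, the method diverges almost surely on one fixed ill-posed problem, for every constant or polynomially decaying step size. The critical constant is $1$ for independent uniform sampling and for no other rule, it is $n^{-1/2}$ for the cyclic order, and it tends to $\frac12$ for random reshuffling. Further, an arbitrary index process that works for all problems with cone constant $\eta$ must carry at least $\log_2(n\eta^2)$ bits of entropy per step, and this bound is attained within one bit when it is nonnegative. Last, random reshuffling requires step sizes of order $1/n$ for every fixed $\eta>0$.

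\smallskip
\noindent{\bf Keywords}: stochastic gradient descent, nonlinear inverse problems, tangential cone condition, random reshuffling, entropy

\smallskip
\noindent{\bf AMS Subject Classifications}: 65J20, 65J22, 47J06
\end{abstract}

\section{Introduction}

We consider $n\ge2$ ill-posed equations
\begin{equation}\label{eqn:sys}
F_i(x)=y_i^\dag,\quad i=1,\ldots,n,
\end{equation}
with nonlinear maps $F_i:X\to Y$ between real Hilbert spaces. We collect them in $F=n^{-1/2}(F_1,\ldots,F_n):X\to Y^n$, scale the data in the same way, and suppose that $\|y^\delta-y^\dag\|\le\delta$. Given $x_1^\delta=x_1$, step sizes $\tau_k>0$ and indices $i_k\in\{1,\ldots,n\}$, stochastic gradient descent (SGD) computes
\begin{equation}\label{eqn:sgd}
x_{k+1}^\delta=x_k^\delta-\tau_kF_{i_k}'(x_k^\delta)^*\big(F_{i_k}(x_k^\delta)-y_{i_k}^\delta\big).
\end{equation}
The standard restriction on the nonlinearity, introduced for the Landweber method in \cite{HNS}, is the tangential cone condition
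\begin{equation}\label{eqn:tcc}
\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|,\quad x,\tilde x\in X.
\end{equation}
Jin, Zhou and Zou \cite[Theorem 2.1]{JZZ} proved that SGD is regularizing if \eqref{eqn:tcc} holds with $\eta<\frac12$, the indices are independent and uniform, $\sum_k\tau_k=\infty$, and $\tau_k\|F_i'(x)\|^2<1$.

A notable feature of that theorem is that \eqref{eqn:tcc} is imposed only on the whole system. The theory of Kaczmarz methods \cite{KS,HLS} imposes it on each $F_i$. For exact data every step then decreases the error, in any order of the equations. Such pathwise monotonicity also underlies recent results for stochastic methods \cite{QJin}. Under \eqref{eqn:tcc} alone a single step can increase the error, and the proof in \cite{JZZ} recovers monotonicity by averaging over a fresh uniform index. Yet implementations often shuffle the equations, cycle through them, or sample them with weights. This raises the question studied here: \emph{how random must the indices be for SGD to regularize under \eqref{eqn:tcc}?}

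We show that each sampling rule has its own critical value of $\eta$, which measures how well the next index can be predicted from the previous ones. The mechanism is simple. Condition \eqref{eqn:tcc} bounds the linearization error in mean square over the $n$ equations. If the next index is known to lie among $l$ of them, the whole error can be concentrated on those, where it is larger by the factor $\sqrt{n/l}$. For random reshuffling, the average of this factor over an epoch tends to $\int_0^1s^{-1/2}{\rm d}s=2$, which gives the critical value $\frac12$. We prove that this loss actually occurs, and that small step sizes prevent any further loss.

Dependent indices have been studied extensively in smooth optimization. With Lipschitz gradients and small step sizes, one obtains convergence to stationarity for incremental, reshuffled and Markov chain sampling \cite{BT,MKR,Pauwels,SSY}. On the negative side, random reshuffling need not beat independent sampling \cite{DeSa,SS}, and the cyclic order can produce exponentially large errors over a limited number of epochs when some components are nonconvex \cite{KCY}. These works use other function classes and do not address regularization. To our knowledge, neither a sampling-dependent threshold for $\eta$ nor an entropy requirement has been obtained before. Our proofs use three known devices: comparing the iterates in a block with the first one, as for incremental methods \cite{BT}; selecting an iterate of minimal residual \cite{HNS,JZZ}; and building a hard instance along a prescribed trajectory \cite{NY}.

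We write $x_k$ for the iterates with exact data, $t_k=\sum_{j\le k}\tau_j$, and $\mathcal F_k$ for the $\sigma$-algebra generated by $i_1,\ldots,i_{k-1}$. The vector $p_k\in\R^n$ is the conditional law of $i_k$ given $\mathcal F_k$. On $\R^n$, $|\cdot|$ is the Euclidean norm, $p\circ a$ is the entrywise product, and $\mathbf 1=(1,\ldots,1)$. Section \ref{sec:main} presents the results. Sections \ref{sec:conv} and \ref{sec:div} prove convergence and divergence, and Section \ref{sec:conc} lists what remains open. The critical constants are computed in the appendix.

\section{Main results and discussions}\label{sec:main}

We use the conditions on $F$ from \cite[Theorem 2.1]{JZZ}, but allow any $\eta<1$, as is possible for full gradient methods \cite{LS}.

\begin{assumption}\label{ass:F}
Problem \eqref{eqn:sys} is solvable, each $F_i$ is continuously Fr\'echet differentiable with $\|F_i'(x)\|\le L$ on $X$, and \eqref{eqn:tcc} holds with a constant $\eta\in(0,1)$.
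\end{assumption}

\begin{assumption}\label{ass:step}
The step sizes are $\tau_k=\tau_0k^{-\alpha}$ with $\tau_0>0$ and $\alpha\in[0,1]$.
\end{assumption}

We denote by $x^\dag$ the solution nearest to $x_1$ (see Lemma \ref{lem:basic}), and put $K=F'(x^\dag)$.

A \emph{finite-state sampler} consists of a finite set of states, an initial state $s_1$, a probability vector $p(s)\in\R^n$ for each state $s$, and a transition map $\Gamma$. It draws $i_k$ from $p(s_k)$ and sets $s_{k+1}=\Gamma(s_k,i_k)$. We require that the chain $(s_k)$ be irreducible, with stationary law $\mu$, and that every frequency $\pi_i=\sum_s\mu_sp_i(s)$ be positive. Independent sampling has one state. Markov chain sampling has the last index as its state. Random reshuffling uses a new uniform permutation in each epoch of $n$ steps, and its state is the set of indices not yet used in the epoch.

The \emph{critical constant} of the sampler is
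\begin{equation}\label{eqn:crit}
\eta_*=\min_{a\in\R^n\setminus\{0\}}\ \frac{\sum_s\mu_s\langle p(s)\circ a,a\rangle}{|a|\sum_s\mu_s|p(s)\circ a|}\in(0,1].
\end{equation}

The first result is the regularizing property below this constant.

\begin{theorem}[convergence]\label{thm:conv}
Let Assumptions \ref{ass:F} and \ref{ass:step} hold, and let the indices come from a finite-state sampler with $\eta<\eta_*$. There is $c_*>0$, depending only on the sampler and on $\eta$, with the following property. If $\alpha>0$, or if $\alpha=0$ and $\tau_0L^2\le c_*$, then $\E[\|x_k-x^\dag\|^2]\to0$ for every $x_1$. Moreover,
\begin{equation*}
\lim_{\delta\to0^+}\E[\|x_{k(\delta)}^\delta-x^\dag\|^2]=0
\end{equation*}
for every a priori stopping index with $k(\delta)\to\infty$ and $\delta^2t_{k(\delta)}\to0$.
\end{theorem}

The second result shows that $\eta_*$ cannot be improved. It also covers arbitrary index processes, through the entropy rate $h=\limsup_{k\to\infty}k^{-1}H(i_1,\ldots,i_k)$, where $H$ is the Shannon entropy in bits.

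\begin{theorem}[divergence]\label{thm:div}
For every $n\ge2$ and $\eta\in(0,1)$ there is a problem with $X=Y=\ell^2$ that satisfies Assumption \ref{ass:F} with $L=1$, whose derivative is uniformly continuous, compact and injective, and on which the following holds for every schedule in Assumption \ref{ass:step}.
\begin{itemize}
\item[\rm(i)] For every finite-state sampler with $\eta_*<\eta$, there is a dense set of initial guesses for which $\|x_k\|\to\infty$ almost surely.
\item[\rm(ii)] For every index process with $h<\log_2(n\eta^2)$, there is a dense set of initial guesses for which $\E[\|x_k\|^2]\to\infty$.
\end{itemize}
These initial guesses satisfy $x_1-x^\dag\in\mathcal R((K^*K)^\nu)$ for all $\nu>0$.
\end{theorem}

The operator depends only on $n$ and $\eta$. Thus neither a smaller step size, nor a closer initial guess, nor a H\"older source condition restores convergence. Since $y^\delta=y^\dag$ is admissible, no a priori rule with $k(\delta)\to\infty$ does so either.

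Next we evaluate \eqref{eqn:crit} for the common sampling rules.

\begin{prop}\label{prop:values}
The critical constant takes the following values.
\begin{itemize}
\item[\rm(i)] For independent sampling with law $\pi$, $\eta_*=2\sqrt{\pi_{\min}\pi_{\max}}/(\pi_{\min}+\pi_{\max})$.
\item[\rm(ii)] For random reshuffling, $\eta_*=\sqrt n/\sum_{l=1}^nl^{-1/2}$. This exceeds $\frac12$ and tends to $\frac12$ as $n\to\infty$.
\item[\rm(iii)] For the simple random walk on a strongly connected directed graph on $\{1,\ldots,n\}$ with all in-degrees and out-degrees equal to $d$, $\eta_*=\sqrt{d/n}$. In particular, $\eta_*=n^{-1/2}$ for the cyclic order.
\end{itemize}
Further, $\eta_*=1$ if and only if the indices are independent and uniform.
\end{prop}

\begin{remark}
By (ii), random reshuffling with decaying step sizes is regularizing for all $n$ and all problems if and only if $\eta\le\frac12$. By (iii), the critical constant is not governed by the mixing time: graphs of equal degree have the same $\eta_*$. By (i), importance sampling can destroy convergence. The value in (i) is Gustafson's cosine of the matrix ${\rm diag}(\pi)$ \cite{Gustafson}. In (ii) and (iii), $\log_2(n\eta_*^2)=-2\log_2\sum_s\mu_s|p(s)|$ is Arimoto's conditional entropy of order two \cite{Arimoto} of the next index given the state.
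\end{remark}

Together these results determine how much randomness SGD needs.

\begin{corollary}\label{cor:entropy}
Fix a schedule in Assumption \ref{ass:step} with $\alpha>0$. Let $h_*$ be the infimum of the entropy rates of all index processes for which $\E[\|x_k-x^\dag\|^2]\to0$ for every $x_1$ and every problem satisfying Assumption \ref{ass:F} with the given $n$ and $\eta$. Then
\begin{equation*}
\log_2(n\eta^2)\le h_*\le\log_2(\lfloor n\eta^2\rfloor+1).
\end{equation*}
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:div}(ii). For the upper bound, let $d=\lfloor n\eta^2\rfloor+1\le n$, and obtain $i_{k+1}$ by adding to $i_k$ a uniform element of $\{1,\ldots,d\}$, modulo $n$. This walk has entropy rate $\log_2d$ and critical constant $\sqrt{d/n}>\eta$, so Theorem \ref{thm:conv} applies.
\end{proof}

In particular, if $\eta>n^{-1/2}$, no deterministic order works for all problems, and neither does shuffling once at the start.

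The step size in \cite{JZZ} does not depend on $n$. The last result shows that random reshuffling loses this property, even below its critical constant.

\begin{theorem}[random reshuffling]\label{thm:rr}
Let the indices come from random reshuffling.
\begin{itemize}
\item[\rm(i)] If $\eta<\frac12$, Theorem \ref{thm:conv} holds with $c_*=(1-2\eta)/(128n)$.
\item[\rm(ii)] For every $\eta\in(0,1)$ there is $C_\eta=O(\eta^{-2}\ln(2/\eta))$ with the following property. Let $\tau_k\equiv\tau>0$ and $L>0$, and suppose that $C_\eta/n\le\tau L^2\le1$, or that $\eta>\eta_*$. Then there are a problem in dimension at most two satisfying Assumption \ref{ass:F}, and an initial guess, such that $\|x_k\|$ grows geometrically for every sequence of permutations. The map $F$ is smooth, has bounded derivatives of all positive orders, and is linear and injective near $x^\dag$.
\end{itemize}
\end{theorem}

\begin{remark}
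If $\eta<\frac12$ and $\tau L^2<1$, independent uniform sampling converges on the problem in (ii) with the same step size \cite[Theorem 2.1]{JZZ}. Hence, for fixed $\eta<\frac12$, sampling without replacement reduces the largest safe step size by a factor of order exactly $n$.
\end{remark}

\section{Convergence of SGD}\label{sec:conv}

We begin with two consequences of the cone condition. The first is standard \cite{HNS}, and the second uses that \eqref{eqn:tcc} holds on all of $X$.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{ass:F}, for all $x,\tilde x,v\in X$,
\begin{gather}
(1-\eta)\|F(x)-F(\tilde x)\|\le\|F'(\tilde x)(x-\tilde x)\|\le(1+\eta)\|F(x)-F(\tilde x)\|,\label{eqn:equiv}\\
\|F'(x)v\|\le\tfrac{1+\eta}{1-\eta}\|F'(\tilde x)v\|.\label{eqn:deriv}
\end{gather}
The solution $x^\dag$ exists and is unique, and $x_1-x^\dag\in\overline{\mathcal R(K^*)}$.
\end{lemma}
\begin{proof}
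The triangle inequality gives \eqref{eqn:equiv}. Applying it twice, we get for $t>0$
\begin{equation*}
t\|F'(x)v\|\le(1+\eta)\|F(x+tv)-F(x)\|\le\tfrac{1+\eta}{1-\eta}\|F'(\tilde x)(x+tv-\tilde x)\|+(1+\eta)\|F(\tilde x)-F(x)\|.
\end{equation*}
Dividing by $t$ and letting $t\to\infty$ yields \eqref{eqn:deriv}. By \eqref{eqn:equiv}, the solution set equals $x^*+\mathcal N(F'(x^*))$ for any solution $x^*$. Orthogonal projection onto this set gives the last assertions.
\end{proof}

The error need not decrease in expectation at every step, so we work with blocks $I_k=\{k,\ldots,k+m-1\}$, where $k\in\mathcal B=\{1,m+1,2m+1,\ldots\}$. We write
\begin{equation*}
\mathbb A_k[\xi_j]=\frac1m\sum_{j\in I_k}\E[\xi_j|\mathcal F_k]\quad\mbox{and}\quad Q(p,a)=\langle p\circ a,a\rangle-\eta|a||p\circ a|.
\end{equation*}

\begin{lemma}\label{lem:block}
If $\eta<\eta_*$, there are $m\in\mathbb N$, $\gamma\in(0,1]$ and $\kappa\ge1$ such that, for all $k\in\mathcal B$ and $a\in[0,\infty)^n$, with $R=|a|/\sqrt n$,
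\begin{equation}\label{eqn:block}
\mathbb A_k[Q(p_j,a)]\ge\gamma R^2,\qquad \mathbb A_k[\sqrt n|p_j\circ a|]\le\kappa R,\qquad \frac1m\sum_{j\in I_k}a_{i_j}\le\kappa R.
\end{equation}
For random reshuffling and $\eta<\frac12$, one can take $m=n$, $\gamma=1-2\eta$ and $\kappa=2$.
\end{lemma}
\begin{proof}
The last two inequalities always hold with $\kappa=n$. Let $\gamma=\frac n2\pi_{\min}(1-\eta/\eta_*)$. By \eqref{eqn:crit},
\begin{equation*}
\sum_s\mu_sQ(p(s),a)\ge(1-\eta/\eta_*)\sum_i\pi_ia_i^2\ge2\gamma R^2.
\end{equation*}
The averaged laws of a finite irreducible chain converge to $\mu$ from every initial state, and $|Q(p,a)|\le nR^2$. This gives the first inequality for large $m$.

For random reshuffling, the blocks are the epochs, so the last inequality holds with $\kappa=1$. When $l$ indices remain, they form a uniform random $l$-subset. Then \eqref{eqn:subset} in the appendix and $\sum_{l\le n}l^{-1/2}\le2\sqrt n$ give $\mathbb A_k[\langle p_j\circ a,a\rangle]=R^2$ and $\mathbb A_k[\sqrt n|p_j\circ a|]\le2R$. Hence $\mathbb A_k[Q(p_j,a)]\ge(1-2\eta)R^2$.
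\end{proof}

With these constants, set
\begin{equation}\label{eqn:cstar}
\epsilon=\frac{\gamma}{16\kappa},\qquad c_*=\frac{\gamma}{32m\kappa^2},
\end{equation}
and let $e_k^\delta=x_k^\delta-x^\dag$ and $R_k=\|F(x_k^\delta)-y^\delta\|$. The key estimate is the following monotonicity over blocks.

\begin{prop}\label{prop:mono}
Let Assumptions \ref{ass:F} and \ref{ass:step} and \eqref{eqn:block} hold. If $k\in\mathcal B$ satisfies $\tau_kL^2\le c_*$ and $\tau_{k+m-1}\ge(1-\epsilon)\tau_k$, then
\begin{gather}
L\|x_j^\delta-x_k^\delta\|\le\epsilon R_k,\quad k\le j\le k+m,\label{eqn:move}\\
\E[\|e_{k+m}^\delta\|^2|\mathcal F_k]\le\|e_k^\delta\|^2-\tfrac\gamma2m\tau_kR_k^2+\tfrac{32\kappa^2}{\gamma}m\tau_k\delta^2.\label{eqn:mono}
\end{gather}
\end{prop}
\begin{proof}
Let $R=R_k$ and $a_i=\|F_i(x_k^\delta)-y_i^\delta\|$. Then $a$ is $\mathcal F_k$-measurable and $|a|=\sqrt nR$. Let $\Delta$ be the maximum of the left hand side of \eqref{eqn:move}. Within the block, the residual norm of each equation changes by at most $\Delta$. Since $m\tau_kL^2\le\epsilon/(2\kappa)$, the last inequality in \eqref{eqn:block} gives
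\begin{equation*}
\Delta\le\tau_kL^2\sum_{j\in I_k}(a_{i_j}+\Delta)\le\tfrac\epsilon2R+\tfrac12\Delta.
\end{equation*}
This proves \eqref{eqn:move}.

Now fix $j\in I_k$, and define the $\mathcal F_j$-measurable vectors $a'$ and $b'$ by
\begin{equation*}
a_i'=\|F_i(x_j^\delta)-y_i^\delta\|,\qquad b_i'=\|F_i(x_j^\delta)-y_i^\delta-F_i'(x_j^\delta)e_j^\delta\|.
\end{equation*}
By \eqref{eqn:move}, $|a_i'-a_i|\le\epsilon R$ for all $i$. By \eqref{eqn:tcc}, $|b'|\le\eta|a'|+2\sqrt n\delta$. Expanding the square in \eqref{eqn:sgd}, we obtain, with $i=i_j$,
\begin{equation*}
\|e_{j+1}^\delta\|^2-\|e_j^\delta\|^2\le-\tau_j(2-\tau_jL^2)a_i'^2+2\tau_ja_i'b_i'\le2\tau_k\big(-(1-2\epsilon)a_i'^2+a_i'b_i'\big).
\end{equation*}
Averaging over $i$ with the weights $p_j$ and using the Cauchy--Schwarz inequality yields
\begin{equation*}
W_j:=\frac{\E[\|e_{j+1}^\delta\|^2|\mathcal F_j]-\|e_j^\delta\|^2}{2\tau_k}\le-\langle p_j\circ a',a'\rangle+|p_j\circ a'|\big((\eta+2\epsilon)|a'|+2\sqrt n\delta\big).
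\end{equation*}
The vector $b'$ has now been eliminated, so no control of the variation of $F'$ within the block is needed.

It remains to replace $a'$ by $a$. Put $u_j=\sqrt n|p_j\circ a|$ and $v_j=\sqrt n|p_j|R$. Then
\begin{equation*}
\langle p_j\circ a',a'\rangle\ge\langle p_j\circ a,a\rangle-2\epsilon Ru_j,\quad \sqrt n|p_j\circ a'|\le u_j+\epsilon v_j,\quad |a'|\le\sqrt n(1+\epsilon)R.
\end{equation*}
Since $(\eta+2\epsilon)(1+\epsilon)\le\eta+4\epsilon\le2$, it follows that
\begin{equation*}
W_j\le-Q(p_j,a)+6\epsilon Ru_j+2\epsilon Rv_j+2\delta(u_j+v_j).
\end{equation*}
By \eqref{eqn:block}, applied to $a$ and to $R\mathbf 1$, both $\mathbb A_k[u_j]$ and $\mathbb A_k[v_j]$ are at most $\kappa R$. Therefore
\begin{equation*}
\mathbb A_k[W_j]\le-(\gamma-8\epsilon\kappa)R^2+4\kappa\delta R\le-\tfrac\gamma4R^2+\tfrac{16\kappa^2}{\gamma}\delta^2.
\end{equation*}
Multiplying by $2m\tau_k$ gives \eqref{eqn:mono}.
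\end{proof}

In the rest of the section the hypotheses of Theorem \ref{thm:conv} hold, with $c_*$ from \eqref{eqn:cstar}. Proposition \ref{prop:mono} then applies to all $k$ in $\mathcal B_0=\{k\in\mathcal B:k\ge k_0\}$, for some $k_0$. The constants $c$ below do not depend on $\delta$ or on the iteration numbers.

\subsection{Convergence for exact data}

\begin{lemma}\label{lem:exact}
For exact data, $e_k=x_k-x^\dag$ satisfies $\E[\|e_k\|^2]\to0$.
\end{lemma}
\begin{proof}
By \eqref{eqn:mono}, $\E[\|e_k\|^2]$ is nonincreasing along $\mathcal B_0$. By \eqref{eqn:move} and $R_k\le L\|e_k\|$, for $k\in\mathcal B_0$ and $j\in I_k$ we have
\begin{equation*}
(1-\epsilon)\|e_k\|\le\|e_j\|\le(1+\epsilon)\|e_k\|,\qquad R_j\le(1+\epsilon)R_k.
\end{equation*}
Hence $\E[\|e_k\|^2]$ is bounded, and it suffices to show that it tends to zero along a subsequence. Moreover, $\beta_k=\E[R_k^2]^{1/2}$ satisfies $\sum_k\tau_k\beta_k^2<\infty$, by summing \eqref{eqn:mono}.

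As $\sum_k\tau_k=\infty$, there is a sequence of indices $l\to\infty$ with $\beta_l=\min_{j\le l}\beta_j\to0$. (If some $\beta_j$ vanishes, all later ones do.) By Lemma \ref{lem:basic},
\begin{equation*}
|\langle x_{j+1}-x_j,e_l\rangle|\le n\tau_jR_j\|F'(x_j)e_l\|\le c\tau_jR_jR_l.
\end{equation*}
We insert $e_l=e_1+\sum_{j<l}(x_{j+1}-x_j)$ into one factor of $\langle e_l,e_l\rangle$, and use $\|Ke_l\|\le(1+\eta)R_l$. For any $w\in Y^n$ and $k<l$ this gives
\begin{equation*}
\E[\|e_l\|^2]\le c\|e_1-K^*w\|+c\beta_l\Big(\|w\|+\sum_{j<k}\tau_j\beta_j\Big)+c\sum_{j\ge k}\tau_j\beta_j^2.
\end{equation*}
Let $l\to\infty$ and then $k\to\infty$. The remaining term $c\|e_1-K^*w\|$ can be made arbitrarily small, since $e_1\in\overline{\mathcal R(K^*)}$.
\end{proof}

\subsection{Convergence for noisy data}

\begin{proof}[Proof of Theorems \ref{thm:conv} and \ref{thm:rr}(i)]
Fix $k\in\mathcal B_0$. For small $\delta$, the block containing $k(\delta)$ starts at some $k'\ge k$. By \eqref{eqn:move}, $\|e_{k(\delta)}^\delta\|\le2\|e_{k'}^\delta\|+\delta/L$. Summing \eqref{eqn:mono} over the blocks between $k$ and $k'$, we obtain
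\begin{equation*}
\E[\|e_{k(\delta)}^\delta\|^2]\le8\E[\|e_k^\delta\|^2]+c\delta^2(1+t_{k(\delta)}).
\end{equation*}
By the continuity of $F_i$ and $F_i'$, $x_k^\delta\to x_k$ as $\delta\to0$ along each of the finitely many paths $(i_1,\ldots,i_{k-1})$. Thus the upper limit of the left hand side is at most $8\E[\|e_k\|^2]$. Letting $k\to\infty$ and using Lemma \ref{lem:exact} proves Theorem \ref{thm:conv}. For random reshuffling, Lemma \ref{lem:block} and \eqref{eqn:cstar} give $c_*=(1-2\eta)/(128n)$.
\end{proof}

\section{Divergence of SGD}\label{sec:div}

Throughout this section $y^\dag=0$ and $x^\dag=0$. In each example the current iterate encodes the relevant part of the sampling history. The derivative at that iterate is then altered on the equations that are likely to be drawn next.

\subsection{Prescribing derivatives under the cone condition}

The next lemma makes these alterations with an arbitrarily small loss in the cone constant. This is what makes the thresholds exact.

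\begin{lemma}\label{lem:interp}
Let $X$ and $Y$ be finite dimensional, and let $K=n^{-1/2}(K_1,\ldots,K_n):X\to Y^n$ be linear and injective. Let $Z\subset X\setminus\{0\}$ be such that the distances between distinct points of $Z\cup\{0\}$ have a positive lower bound. Let $0<\eta'<\eta<1$ and $L'<L$. For each $z\in Z$, let $G(z)=n^{-1/2}(G_1(z),\ldots,G_n(z))$ be linear, with
\begin{equation*}
\|(G(z)-K)v\|\le\eta'\|Kv\|\quad\mbox{for all }v\in X,\qquad \|K_i\|,\ \|G_i(z)\|\le L'\quad\mbox{for all }i.
\end{equation*}
Then there is a smooth map $F$, with bounded derivatives of all positive orders, that satisfies Assumption \ref{ass:F}, equals $K$ near $0$, and has $F(z)=Kz$ and $F'(z)=G(z)$ for all $z\in Z$.
\end{lemma}
\begin{proof}
Write $|v|_K=\|Kv\|$ and $E_z=G(z)-K$. Let $\varrho>0$ be a lower bound for the distances in $Z\cup\{0\}$ in the norm $|\cdot|_K$. Fix $\varepsilon>0$ with $9\varepsilon\le\eta-\eta'$ and $\varepsilon\sqrt n\|K\|\le L-L'$. Take a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon\varrho,\infty)$, and satisfies $|t\chi'(t)|\le\varepsilon$. A slowly varying step function of $\ln t$ will do. Define
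\begin{equation*}
F(x)=Kx+\phi(x),\qquad \phi(x)=\sum_{z\in Z}\chi(|x-z|_K)E_z(x-z).
\end{equation*}
The supports of different terms are more than $\varrho/2$ apart, and $\|\phi(x)\|\le\varepsilon\varrho$. On the support of the term $z$,
\begin{equation}\label{eqn:dphi}
\|\phi'(x)v-\chi(|x-z|_K)E_zv\|\le\varepsilon|v|_K.
\end{equation}
Thus $F_i'(x)$ lies within $\varepsilon\sqrt n\|K\|$ of a convex combination of $K_i$ and $G_i(z)$, so $\|F_i'(x)\|\le L$. All terms use the same cut-off, so the higher derivatives are bounded too. Only \eqref{eqn:tcc} remains to be checked. Let $v=x-\tilde x$, and note that its left hand side is $\|\phi(x)-\phi(\tilde x)-\phi'(\tilde x)v\|$.

If $|v|_K\ge\varrho/2$, then $\|\phi(x)-\phi(\tilde x)\|\le4\varepsilon|v|_K$. The left hand side of \eqref{eqn:tcc} is at most $(\eta'+5\varepsilon)|v|_K$, while $\|F(x)-F(\tilde x)\|\ge(1-4\varepsilon)|v|_K$. The choice of $\varepsilon$ gives \eqref{eqn:tcc}.

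If $|v|_K<\varrho/2$, at most one term $z$ contributes at $x$ and $\tilde x$. Let $t=|x-z|_K$, $\tilde t=|\tilde x-z|_K$ and $\chi_0=\min(\chi(t),\chi(\tilde t))$. For $t\le\tilde t$,
\begin{equation*}
\|\phi(x)-\phi(\tilde x)-\chi_0E_zv\|=\|(\chi(t)-\chi(\tilde t))E_z(x-z)\|\le\varepsilon t\ln(\tilde t/t)\le\varepsilon(\tilde t-t)\le\varepsilon|v|_K,
\end{equation*}
where the expression is zero if $t=0$. By symmetry, the final bound also holds for $t>\tilde t$. Together with \eqref{eqn:dphi}, it bounds the left hand side of \eqref{eqn:tcc} by $((1-\chi_0)\eta'+2\varepsilon)|v|_K$. It also gives $\|F(x)-F(\tilde x)\|\ge(1-\chi_0\eta'-\varepsilon)|v|_K$. Now \eqref{eqn:tcc} follows from
\begin{equation*}
\eta(1-\chi_0\eta')-(1-\chi_0)\eta'=\eta-\eta'+\chi_0\eta'(1-\eta)\ge3\varepsilon.\qedhere
\end{equation*}
\end{proof}

\subsection{One problem for all samplers}

We first build scalar problems with a finite horizon $N$. A \emph{word} is a finite sequence $\omega=(i_1,\ldots,i_k)$ of indices, of length $|\omega|=k$. We write $x(\omega)$ for the iterate $x_{k+1}$ produced by $\omega$.

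\begin{lemma}\label{lem:scalar}
Let $\rho,\sigma>0$ and $4\sigma^2\tau_k\le1$ for $k\le N$. Let $a\in\R^n$ be a unit vector with positive entries, and let $b(\omega)\in\R^n$ satisfy $|b(\omega)|<\eta$ for $|\omega|<N$. Define $\bar x(\emptyset)=\rho$ and
\begin{equation}\label{eqn:nominal}
\bar x(\omega i)=\big(1+\tau_{|\omega|+1}\sigma^2a_i(b_i(\omega)-a_i)\big)\bar x(\omega).
\end{equation}
Then there is a problem $f_i:\R\to\R$ satisfying Assumption \ref{ass:F} with $L=3\sigma$, with $f_i(0)=0$, $f_i'(0)=\sigma a_i$ and bounded $f_i''$, whose iterates from $x_1=\rho$ satisfy
\begin{equation}\label{eqn:half}
x(\omega)>\tfrac12\bar x(\omega)\quad\mbox{for all }|\omega|\le N.
\end{equation}
\end{lemma}
\begin{proof}
The factors in \eqref{eqn:nominal} lie in $[\frac12,\frac32]$. Choose pairwise distinct numbers $z(\omega)>\frac12\bar x(\omega)$ close to $\bar x(\omega)$, with $z(\emptyset)=\rho$. Since $a_i>0$, there are unique vectors $\tilde b(\omega)$ such that \eqref{eqn:nominal} holds with $z$ and $\tilde b$ in place of $\bar x$ and $b$. If $z$ is close enough to $\bar x$, then $\max_\omega|\tilde b(\omega)|<\eta$. Apply Lemma \ref{lem:interp} with $Z=\{z(\omega):|\omega|<N\}$, $K_i=\sigma a_i$, $G_i(z(\omega))=\sigma(a_i-\tilde b_i(\omega))$ and $L'=2\sigma$. Induction on $|\omega|$ shows that $x(\omega)=z(\omega)$.
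\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
\emph{Step 1: the operator.} For $j\ge1$, let $\sigma_j=1/(3j)$ and $\rho_j=e^{-j}$. Choose strictly increasing integers $N_j$ with $\sum_{k\le N_j}k^{-1}\ge j(j+1)^4$. Let $\mathcal P_j$ be the compact set of all $(a,b,\tau_0,\alpha)$ with
\begin{equation*}
|a|=1,\quad a_i\ge\frac1{j\sqrt n},\quad |b(\omega)|\le\frac{j\eta}{j+1}\ \ (|\omega|<N_j),\quad \frac1j\le\tau_0\le j,\quad 0\le\alpha\le1.
\end{equation*}
For each point of $\mathcal P_j$, Lemma \ref{lem:scalar} with $(\rho,\sigma,N)=(\rho_j,\sigma_j,N_j)$ provides a scalar problem. For that fixed problem, both sides of the finitely many strict inequalities \eqref{eqn:half} are continuous in $(a,b,\tau_0,\alpha)$, so they persist in a neighborhood. By compactness, there are finitely many scalar problems such that \eqref{eqn:half} holds for at least one of them at every point of $\mathcal P_j$. We say that they have level $j$.

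List all these problems by increasing level as $f^1,f^2,\ldots$, and define $F_i:\ell^2\to\ell^2$ by
\begin{equation*}
F_i(x)=\big(f_i^q(x^{(q)})\big)_{q\ge1},\qquad x=(x^{(q)})_{q\ge1}.
\end{equation*}
The coordinates of level at least $j$ form a map with Lipschitz constant at most $1/j$. The other coordinates form a finite dimensional map with a Lipschitz derivative. Hence $F_i$ is Fr\'echet differentiable, $\|F_i'(x)\|\le1$, $F_i'(x)$ is compact, and $F_i'$ is uniformly continuous. Squaring and summing the scalar cone conditions gives \eqref{eqn:tcc}. The operator $K^*K$ is diagonal, with entries $\sigma_j^2/n$ at level $j$. So $K$ is injective, and by \eqref{eqn:deriv} so is every $F'(x)$. The iteration \eqref{eqn:sgd} acts on each coordinate separately.

\emph{Step 2: a positive drift.} Fix the index process and the schedule. Let $p(\omega)$ be the conditional law of the next index after $\omega$, chosen arbitrarily if $\omega$ has probability zero. For a positive unit vector $a$ and some $\eta'\in(0,\eta)$, both specified below, set
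\begin{equation*}
b(\omega)=\eta'\frac{p(\omega)\circ a}{|p(\omega)\circ a|},\qquad \xi_k=a_{i_k}\big(b_{i_k}(i_1,\ldots,i_{k-1})-a_{i_k}\big).
\end{equation*}
Then $|\xi_k|\le2$ and $\E[\xi_k|\mathcal F_k]=\eta'|p_k\circ a|-\langle p_k\circ a,a\rangle$.

In case (i), the quotient in \eqref{eqn:crit} is continuous and does not depend on the signs of the $a_i$. As $\eta_*<\eta$, we can choose $a$ and $\eta'$ with
\begin{equation*}
\zeta:=\sum_s\mu_s\big(\eta'|p(s)\circ a|-\langle p(s)\circ a,a\rangle\big)>0.
\end{equation*}
The ergodic theorem for $(s_k)$ and the strong law for bounded martingale differences give $k^{-1}\sum_{l\le k}\xi_l\to\zeta$ almost surely.

In case (ii), take $a=n^{-1/2}\mathbf 1$ and $\eta'$ with $n\eta'^2>2^h$. Jensen's inequality gives $|p|^2=\sum_ip_i^2\ge2^{-H(p)}$ for every probability vector $p$. The chain rule $\sum_{l\le k}\E[H(p_l)]=H(i_1,\ldots,i_k)$ and a second use of Jensen's inequality yield
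\begin{equation*}
\liminf_{k\to\infty}\frac1k\sum_{l\le k}\E[\xi_l]\ge\zeta:=\eta'n^{-1/2}2^{-h/2}-n^{-1}>0.
\end{equation*}

Now let $M_k=t_k^{-1}\sum_{l\le k}\tau_l\xi_l$. The weights $\tau_l$ are nonincreasing and $t_k\to\infty$. Summation by parts therefore shows that $\liminf M_k\ge\zeta$ almost surely in case (i), and $\liminf\E[M_k]\ge\zeta$ in case (ii).

\emph{Step 3: the initial guess.} Choose $J\ge2$ so large that, for all $j\ge J$, we have $\tau_0\ge1/(j-1)$, $4\sigma_j^2\tau_0\le\zeta/4$, and $(a,b,\tau_0,\alpha)\in\mathcal P_j$, with $b$ restricted to $|\omega|<N_j$. For each $j\ge J$, select a coordinate of level $j$ for which \eqref{eqn:half} holds, and give $x_1$ the value $\rho_j$ there. Set all other coordinates of level at least $J$ to zero, and choose those of lower level freely. Since $J$ may be arbitrarily large, such vectors are dense in $\ell^2$. They belong to $\mathcal R((K^*K)^\nu)$ for all $\nu>0$, because $\sum_j\rho_j^2\sigma_j^{-4\nu}<\infty$.

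Let $j\ge J$ and $N_{j-1}\le k\le N_j$. Then $t_k\ge j^4$, so $\sigma_j^2t_k\ge j^2/9$. We apply \eqref{eqn:half} to the selected coordinate of level $j$, and use $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. This gives
\begin{equation*}
\ln(2\|x_{k+1}\|)\ge-j+\sigma_j^2t_k\big(M_k-4\sigma_j^2\tau_0\big)\ge-j+\sigma_j^2t_k\big(M_k-\tfrac\zeta4\big).
\end{equation*}
In case (i), the right hand side is almost surely at least $-j+\zeta j^2/36$ for all large $k$, and this tends to infinity. In case (ii), the same bound holds for its expectation, and $\E[\|x_{k+1}\|^2]\ge\exp(2\E[\ln\|x_{k+1}\|])\to\infty$.
\end{proof}

\subsection{Smooth examples for random reshuffling}

For random reshuffling with a constant step size, the trajectory can be made self-similar. The construction then reduces to an eigenvalue problem.

\begin{lemma}\label{lem:periodic}
Let $A,A_1,\ldots,A_n$ be real square matrices of the same size and of norm less than $L$. Suppose that $A$ is invertible, that $\sqrt{l/n}\,\|(A_l-A)A^{-1}\|<\eta$ for all $l$, and that
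\begin{equation*}
P=(I-\tau A_1^*A)\cdots(I-\tau A_n^*A)
\end{equation*}
has an eigenvalue $\Lambda>1$. Then there are a map $F$ with the regularity stated in Theorem \ref{thm:rr}(ii), satisfying Assumption \ref{ass:F}, and $x_1\ne0$ such that $x_{rn+1}=\Lambda^rx_1$ for all $r\ge0$ and every sequence of permutations.
\end{lemma}
\begin{proof}
Let $v_n$ be an eigenvector for $\Lambda$, and put $v_{l-1}=(I-\tau A_l^*A)v_l$. Then $v_0=\Lambda v_n$, so no $v_l$ vanishes. For each nonempty $U\subset\{1,\ldots,n\}$, choose $z_U\ne0$ close to $v_{|U|}$ in such a way that the points $\Lambda^rz_U$, $r\ge0$, are pairwise distinct. Let $Z$ be the set of these points. The distances in $Z\cup\{0\}$ have a positive lower bound, since $\|\Lambda^rz_U-\Lambda^{r+r'}z_{U'}\|\ge\|z_U-\Lambda^{r'}z_{U'}\|$ for $r,r'\ge0$, and the latter tends to infinity with $r'$.

Put $x_1=z_{\{1,\ldots,n\}}$ and $z_\emptyset=\Lambda x_1$. For $i\notin U$ let $G_{U,i}=A$. For $i\in U$ let
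\begin{equation*}
G_{U,i}=A_{|U|}+\frac{(Az_U)w^*}{\tau\|Az_U\|^2},\qquad w=(I-\tau A_{|U|}^*A)z_U-z_{U\setminus\{i\}}.
\end{equation*}
Then $z_U-\tau G_{U,i}^*Az_U=z_{U\setminus\{i\}}$ for $i\in U$. Moreover, $w\to0$ as the points $z_U$ approach the $v_{|U|}$. For a sufficiently close choice, Lemma \ref{lem:interp} therefore applies with $K_i=A$ and $G_i(\Lambda^rz_U)=G_{U,i}$. By induction, the iterate equals $\Lambda^rz_U$ when $r$ epochs are complete and $U$ is the set of unused indices. In particular, all iterates grow geometrically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rr}(ii)]
First let $\eta>\eta_*$, and fix $\eta'\in(\eta_*,\eta)$. In dimension one, take $A=\sigma$ and $A_l=\sigma(1-\eta'\sqrt{n/l})$. By Proposition \ref{prop:values}(ii), $\sum_l\sqrt{n/l}=n/\eta_*$. Hence
\begin{equation*}
P=\prod_{l=1}^n\big(1+\tau\sigma^2(\eta'\sqrt{n/l}-1)\big)=1+n\tau\sigma^2(\eta'/\eta_*-1)+O(\sigma^4),
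\end{equation*}
and Lemma \ref{lem:periodic} applies for small $\sigma>0$.

For the other case, choose $T\ge1$ with $2^{\eta^2T/16}>16T$. This is possible with $T=O(\eta^{-2}\ln(2/\eta))$. Let $C_\eta=9T$, and suppose that $C_\eta/n\le\tau L^2\le1$. Set
\begin{equation*}
\theta=\frac Tn\le\frac19,\qquad \sigma=\sqrt{\frac\theta\tau}\le\frac L3,\qquad s=\frac1{\sqrt{2T}},\qquad l_0=\Big\lfloor\frac{\eta^2n}{16}\Big\rfloor.
\end{equation*}
Let $D={\rm diag}(s,1)$, and let $O$ be the $2\times2$ matrix of ones. Take $A=\sigma D$, $A_l=A$ for $l>l_0$, and $A_l=-OA$ for $l\le l_0$. These matrices have norm at most $2\sigma<L$. For $l\le l_0$ we have $\sqrt{l/n}\,\|(A_l-A)A^{-1}\|=3\sqrt{l/n}<\eta$. With $g=(s,1)^*$,
\begin{equation*}
P=(I+\theta gg^*)^{l_0}(I-\theta D^2)^{n-l_0}.
\end{equation*}
Thus the first coordinate decays only slowly in the first part of an epoch, and the last $l_0$ steps amplify it exponentially. Precisely, $P$ has nonnegative entries, $1\le|g|^2\le2$, and $(1-\theta s^2)^{n-l_0}\ge1-n\theta s^2=\frac12$. Using $1+\theta\ge2^\theta$ and $\theta l_0\ge\eta^2T/16-1$, we find
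\begin{equation*}
P_{11}\ge\frac12\Big(1+\frac{s^2}{|g|^2}\big((1+\theta|g|^2)^{l_0}-1\big)\Big)\ge\frac{s^2}4(1+\theta)^{l_0}\ge\frac{2^{\eta^2T/16}}{16T}>1.
\end{equation*}
By the Perron--Frobenius theorem, $P$ has an eigenvalue $\Lambda\ge P_{11}>1$. Lemma \ref{lem:periodic} completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

When the cone condition holds only for the whole system, unpredictable indices are necessary for the regularizing property of SGD. Formula \eqref{eqn:crit} gives the threshold for every finite-state sampler, and Corollary \ref{cor:entropy} gives the cost in random bits.

Several questions remain. First, we have not decided the borderline case $\eta=\eta_*$, nor the exact dependence on $\eta$ of the largest safe step size for random reshuffling. Second, the operator in Theorem \ref{thm:div} has a uniformly continuous derivative, but we do not claim a Lipschitz one, while the smooth examples of Theorem \ref{thm:rr} depend on the step size and diverge from particular initial guesses. With a Lipschitz derivative, and step sizes adapted to its Lipschitz constant and to $\|x_1-x^\dag\|$, we expect larger cone constants to be admissible locally. Third, our examples are worst-case constructions. It would be useful to know how strongly the linearization error can concentrate on a few equations in concrete tomography problems.

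\appendix
\section{Computation of the critical constants}

\begin{proof}[Proof of Proposition \ref{prop:values}]
Part (i) is the classical Kantorovich inequality. Multiplying $(\pi_i-\pi_{\min})(\pi_{\max}-\pi_i)\ge0$ by $a_i^2$ and summing gives
\begin{equation*}
(\pi_{\min}+\pi_{\max})\langle\pi\circ a,a\rangle\ge|\pi\circ a|^2+\pi_{\min}\pi_{\max}|a|^2\ge2\sqrt{\pi_{\min}\pi_{\max}}\,|a||\pi\circ a|.
\end{equation*}
Equality holds if $a_i^2=\pi_{\max}$ at one index with $\pi_i=\pi_{\min}$, $a_i^2=\pi_{\min}$ at another index with $\pi_i=\pi_{\max}$, and $a_i=0$ elsewhere.

Next let $p$ be uniform on a random set of size $l$ that contains each index with probability $l/n$. Then
\begin{equation}\label{eqn:subset}
\E[\langle p\circ a,a\rangle]=\frac{|a|^2}n,\qquad \E[|p\circ a|]\le\E[|p\circ a|^2]^{1/2}=\frac{|a|}{\sqrt{ln}},
\end{equation}
with equality for $a=\mathbf 1$. In (iii), $\mu$ is uniform and \eqref{eqn:subset} applies with $l=d$, so $\eta_*=\sqrt{d/n}$. In (ii), under $\mu$ the number $l$ of unused indices is uniform on $\{1,\ldots,n\}$, and given $l$ they form a uniform $l$-subset. Averaging \eqref{eqn:subset} over $l$ gives the stated value. The remaining claims in (ii) follow from $2\sqrt n-2\le\sum_{l\le n}l^{-1/2}\le2\sqrt n-1$.

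Finally, $a=\mathbf 1$ in \eqref{eqn:crit} gives $\eta_*\le(\sqrt n\sum_s\mu_s|p(s)|)^{-1}$. The right hand side is less than $1$ unless every $p(s)$ is uniform. In that case the indices are independent and uniform, and $\eta_*=1$.
\end{proof}

\end{document}
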